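# On Optimal Scale-Free Normalizers for Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained natural power iteration multiplies a block of $n$ vectors by a symmetric matrix and then by a triangular normalizer. If consecutive ratios of the $n$ leading eigenvalues are at most $\rho=1-\delta$ in modulus, triangular normalizers need order $1/\delta$ steps in the worst case to separate the eigenvectors. We ask how much can be gained by changing the normalizer alone. Among differentiable normalizers that ignore the lengths and signs of the columns, the best worst-case $t$-step error factor near the solution is exactly $\max\{1/\tau_t(1/\rho),\sigma^t\}$. Here $\tau_t$ is the Chebyshev polynomial and $\sigma$ bounds $|\lambda_{n+1}/\lambda_n|$. The optimum is attained by an *over-relaxed power iteration*, which stores no earlier iterate. With a schedule that uses $\rho$, $\sigma$ and a bound on the initial error, this iteration achieves the $\delta^{-1/2}$ dependence from every start of finite error, up to a factor polynomial in that bound. A fixed normalizer of bounded sensitivity cannot reach this speed if it keeps the columns orthogonal.

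## 1 Introduction

The natural power iteration [2] finds the principal subspace of a symmetric matrix, but leaves the basis of that subspace undetermined. Choi [1] removed this rotation ambiguity by setting the entries below the diagonal of the Gram matrix to zero before normalizing. Such a normalizer is triangular, so the nested column spans are those of orthogonal iteration. Their convergence is known in detail [3, 4], and it takes order $1/\delta$ steps when neighboring eigenvalues have relative gap $\delta$.

We show that zero is not the best weight below the diagonal. A negative weight reduces the local cost to order $1/\sqrt\delta$, for all gaps inside the block at once. Suitable weights are exactly optimal near the solution, at every step count, among the scale-free normalizers defined in Section 2 (Theorem 2). For fixed normalizers of bounded sensitivity, scale-free or not, the square root cannot be improved, and reaching it requires non-orthogonal iterates (Theorem 3). A QR form of the method has a global accelerated bound, given bounds on the gaps and on the initial error (Theorem 4).

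Square-root acceleration goes back to over-relaxation and Chebyshev iteration [5, 6], whose coefficients reappear here. The momentum power method [7] stores a second block and accelerates convergence to one subspace, with a coefficient tuned to one eigenvalue. The closest work we know is the local analysis of over-relaxed alternating low-rank optimization in [8], which stores two factors and does not resolve their rotation. The accelerated Grassmann method of [9] also targets one subspace, and its guarantee needs a start within $O(\delta^{3/4})$ of it. Our iteration uses a single block, and our global bound needs no such closeness.

## 2 Normalized Power Iteration

Let $2\le n\le m$. Let $C\in\mathbb R^{m\times m}$ be symmetric, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_m|$ and orthonormal eigenvectors $U=[u_1\cdots u_m]$. For $0<\rho<1$ and $0\le\sigma<1$, write $C\in\mathcal C(\rho,\sigma)$ if
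$$\lambda_n\ne0,\qquad |\lambda_{k+1}/\lambda_k|\le\rho\quad(k<n),\qquad |\lambda_{n+1}/\lambda_n|\le\sigma .$$
If $m=n$, we take $\lambda_{n+1}=\sigma=0$. Arithmetic is exact throughout. We consider iterations
$$W(t+1)=CW(t)\,Z_t\!\left(W^T(t)C^2W(t)\right),\qquad W(t)\in\mathbb R^{m\times n}.\tag{1}$$

A *normalizer* $Z$ maps positive definite $n\times n$ matrices to invertible ones, is differentiable at diagonal matrices, and satisfies
$$Z(SGS)=SZ(G)S\quad\text{for every diagonal } S \text{ with entries }\pm1.\tag{2}$$
Condition (2) says that the signs of the columns play no role. We call $YZ(Y^TY)$ the *output* for the input $Y$. A normalizer is *scale-free* if rescaling the input columns only rescales the output columns.

The natural power iteration has $Z(G)=G^{-1/2}$. The two iterations of [1] have $Z(G)=\mathcal U_T[G]^{-1/2}$ and $Z(G)=\mathcal U_T[G]^{-1}$, where $\mathcal U_T$ keeps the upper triangle. The last of these is scale-free, and so is Gram–Schmidt orthonormalization.

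The subscripts $\le k$ and $>k$ select columns. We measure the error by
$$T_k(W)=(U_{>k}^TW_{\le k})(U_{\le k}^TW_{\le k})^{-1},\qquad \operatorname{err}(W)^2=\sum_{k=1}^n\|T_k(W)\|_F^2,\tag{3}$$
with $\operatorname{err}(W)=\infty$ if an inverse does not exist. The singular values of $T_k(W)$ are the tangents of the principal angles between the spans of $W_{\le k}$ and $U_{\le k}$. If $W$ is orthonormal, its $k$th column is within $O(\operatorname{err}(W))$ of $\pm u_k$. If $\operatorname{err}(W(0))<\infty$, then $U_{\le n}^TW(t)$ stays invertible, so (1) is well defined.

With $\Lambda_{\le k}$ and $\Lambda_{>k}$ the diagonal matrices of the corresponding eigenvalues,
$$T_k(CW)=\Lambda_{>k}T_k(W)\Lambda_{\le k}^{-1}.\tag{4}$$
No normalizer changes $T_n$, and an upper-triangular one changes no $T_k$. This gives the classical rate, which covers both iterations of [1].

**Theorem 1 (orthogonal iteration, see [3]).** *If every $Z_t$ takes upper-triangular values, then $\operatorname{err}(W(t))\le\max\{\rho,\sigma\}^t\operatorname{err}(W(0))$ on $\mathcal C(\rho,\sigma)$, and this factor is sharp.*

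## 3 Over-Relaxed Power Iteration

Write the QR factorization of $CW(t)$ with $N(t)$ strictly upper triangular and $D(t)$ positive diagonal. The over-relaxed power iteration is
$$CW(t)=Q(t)\,[I+N(t)]\,D(t),\qquad W(t+1)=Q(t)\,[I+\theta_tN^T(t)].\tag{5}$$
Since $[I+N(t)]D(t)$ is the Cholesky factor of the Gram matrix, (5) has the form (1) with scale-free normalizers. The choice $\theta_t=0$ gives orthogonal iteration.

We first describe how an arbitrary normalizer acts on two nearly orthogonal columns. Put
$$P(x,y)=[\,u_1+yu_2,\ u_2+xu_1,\ u_3,\dots,u_n\,].$$

**Lemma 1.** *Let $Z$ be a normalizer and $\Delta$ an invertible diagonal matrix. There are numbers $\alpha,\beta$ such that, for small $x,y$, the output for $P(x,y)\Delta$ is $P(x^+,y^+)\Delta^+$ with $\Delta^+$ diagonal and*
$$x^+=x-\alpha(x+y),\qquad y^+=y-\beta(x+y),\qquad \Delta^+=\Delta Z(\Delta^2),\tag{6}$$
*up to errors $o(|x|+|y|)$. If $Z$ is scale-free, the map $(x,y)\mapsto(x^+,y^+)$ does not depend on $\Delta$.*

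*Proof.* The Gram matrix $G$ is unchanged by sign flips of coordinates $3,\dots,n$. By (2), $Z(G)$ therefore consists of a $2\times2$ block and a diagonal block. For the same reason $Z(\Delta^2)$ is diagonal.

Up to second-order terms, $G-\Delta^2$ has only the entries $(1,2)$ and $(2,1)$, both equal to $(x+y)\Delta_{11}\Delta_{22}$. Flipping the first coordinate reverses this perturbation, so by (2) the derivative of $Z$ in this direction has zero diagonal. To first order, $\Delta Z(G)[\Delta Z(\Delta^2)]^{-1}$ is thus the identity plus entries $-\alpha(x+y)$ at $(1,2)$ and $-\beta(x+y)$ at $(2,1)$, for some $\alpha,\beta$. This gives (6). The last claim follows from the definition of scale-free. ∎

Let $r=\lambda_2/\lambda_1$. Up to column scaling, multiplication by $C$ sends $(x,y)$ to $(x/r,ry)$. The linearization of one step is therefore
$$\begin{bmatrix}x\\y\end{bmatrix}\mapsto J(r)\begin{bmatrix}x\\y\end{bmatrix},\qquad J(r)=\begin{bmatrix}(1-\alpha)/r&-\alpha r\\-\beta/r&(1-\beta)r\end{bmatrix}.\tag{7}$$

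For (5) we need the full linearization. Rescale the columns so that $U^TW=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]+H$, where $H$ has zero diagonal.

**Lemma 2.** *A step of (5) induces a smooth map of $H$ near the fixed point $0$. For $i<j\le n$, its derivative acts on $(H_{ij},H_{ji})$ by $J(\lambda_j/\lambda_i)$ with $\alpha=1$ and $\beta=-\theta_t$. For $i>n$, it multiplies $H_{ij}$ by $\lambda_i/\lambda_j$.*

*Proof.* Multiplication by $C$ replaces $H_{ij}$ by $H'_{ij}=(\lambda_i/\lambda_j)H_{ij}$. To first order, the QR factorization gives $N_{ij}=H'_{ij}+H'_{ji}$ for $i<j$. The factor $(I+N)^{-1}(I+\theta_tN^T)$ then adds $-N+\theta_tN^T$ to the top block of $H'$. ∎

For a sequence of normalizers, which may depend on $\rho$ and $\sigma$ but not on $C$, define the worst-case local error factor
$$\Gamma_t=\sup_{C\in\mathcal C(\rho,\sigma)}\ \limsup_{W(0)\to U_{\le n}}\frac{\operatorname{err}(W(t))}{\operatorname{err}(W(0))},\tag{8}$$
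where $W(0)$ is orthonormal and has nonzero error. Let $\tau_t$ be the Chebyshev polynomial of the first kind of degree $t$, and set
$$q=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad c_t=\tau_t(1/\rho)=\frac{q^t+q^{-t}}2 .$$
Then $\rho=2q/(1+q^2)$. For $\rho=1-\delta$ we have $q=1-\sqrt{2\delta}+O(\delta)$.

**Theorem 2.** *For every sequence of scale-free normalizers and every $t\ge1$,*
$$\Gamma_t\ge\max\{1/c_t,\ \sigma^t\}.\tag{9}$$
*Iteration (5), with $\theta_0=0$ and $\theta_t=c_{t-1}/c_{t+1}$ for $t\ge1$, attains equality for all $t$ simultaneously.*

*Proof.* If $m>n$, take $\lambda_{n+1}=\sigma\lambda_n$ and tilt the last column of $U_{\le n}$ towards $u_{n+1}$. Normalizers do not change $T_n$, so (4) gives $\Gamma_t\ge\sigma^t$.

Next take $\lambda_2/\lambda_1=r\in(0,\rho]$, and let $W(0)$ be $P(-\varepsilon,\varepsilon)$ with its columns scaled to unit length. We have $\operatorname{err}(P(x,y))=|y|$. By Lemma 1, the ratio in (8) tends to $|p(r)|$ as $\varepsilon\to0$, where
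$$p(r)=[\,0\ \ 1\,]\,J_{t-1}(r)\cdots J_0(r)\,[\,-1\ \ 1\,]^T .$$
The coefficients $\alpha,\beta$ of each $J_s$ do not depend on $r$. Hence $p$ is a linear combination of $r^{-t},r^{-t+2},\dots,r^t$. Each $J_s(1)$ fixes $(-1,1)^T$, so $p(1)=1$.

Fix $0<r_0<\rho$. The function $z(r)=(r-\rho r_0/r)/(\rho-r_0)$ increases from $-1$ to $1$ on $[r_0,\rho]$. We claim that
$$\max_{r_0\le r\le\rho}|p(r)|\ge\frac1{\tau_t(z(1))},\qquad z(1)=\frac{1-\rho r_0}{\rho-r_0}.\tag{10}$$
The function $p^*(r)=\tau_t(z(r))/\tau_t(z(1))$ is a combination of the same powers of $r$. It takes the values $\pm1/\tau_t(z(1))$ alternately at $t+1$ points of $[r_0,\rho]$. If (10) failed, $p^*-p$ would be nonzero, with $t$ zeros in $(r_0,\rho)$ and another at $1$. This is impossible, because $r^t(p^*-p)$ is a polynomial of degree at most $t$ in $r^2$. Letting $r_0\to0$ in (10) proves (9).

For equality, expand (3) as
$$\operatorname{err}(W)^2=\sum_{i>j}\#\{k\le n: j\le k<i\}\,H_{ij}^2+O(\|H\|^3).$$
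An orthonormal start has $H_{ij}=-H_{ji}+O(\|H\|^2)$ for $i<j\le n$, so its error is comparable to $\|H\|$. It therefore suffices to bound the first-order factor of each entry below the diagonal.

In rows beyond $n$, this factor is at most $\sigma^t$ in modulus. For $(x,y)=(H_{ij},H_{ji})$ with $i<j\le n$ and $r=\lambda_j/\lambda_i$, Lemma 2 gives $x_{t+1}=-ry_t$. Hence
$$y_1=ry_0,\qquad y_{t+1}=(1+\theta_t)ry_t-\theta_ty_{t-1}.$$
Since $1+\theta_t=2c_t/(\rho c_{t+1})$ for $t\ge1$, the solution is $y_t=y_0\tau_t(r/\rho)/c_t$. Finally, $|\tau_t(r/\rho)|\le1$ because $|r|\le\rho$. ∎

The hard instances do not need a small eigenvalue ratio. With $r_0=1/2$ and small $\delta$, (10) has $z(1)=1+O(\delta)$, which already forces order $\delta^{-1/2}$ steps per digit.

A normalizer that sees the column lengths has information about the eigenvalues. The next result limits what a fixed normalizer can do with it. The idea of evaluating a characteristic polynomial at $1$ is borrowed from lower bounds in optimization [11].

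**Theorem 3.** *Let (1) use one normalizer $Z$, not necessarily scale-free, at every step. Suppose that it has a fixed point $U_{\le n}\Delta$ with $\Delta$ invertible and diagonal, and that $\lambda_2/\lambda_1=1-\delta$ with $0<\delta\le1/2$. Define the sensitivity $L=\max\{|\alpha|,|\beta|\}$ from Lemma 1 at the input $CU_{\le n}\Delta$. Then the spectral radius of the Jacobian at the fixed point is at least*

- *(a) $1-\sqrt{3(1+L)\delta}$ in all cases;*
- *(b) $1-3(1+L)\delta$ if all outputs of $Z$ have orthogonal columns;*
- *(c) $1-\delta$ if $Z$ takes upper-triangular values.*

*Proof.* By (6), the Jacobian has an invariant plane on which it acts as $J(r)$ with $r=1-\delta$. The eigenvalues $\mu_1,\mu_2$ of this matrix satisfy
$$|1-\mu_1|\,|1-\mu_2|=|\det(I-J(r))|=\delta\left|1-\beta-\frac{1-\alpha}r\right|\le3(1+L)\delta .$$
This proves (a). Orthogonal outputs have $x^++y^+=0$, so $\alpha+\beta=1$. Then $\det J(r)=1-\alpha-\beta=0$, one eigenvalue vanishes, and (b) follows. In case (c) we have $\beta=0$, so $r$ is an eigenvalue. ∎

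The optimum in Theorem 2 is also attained by a small change to the inverse form of [1]. Let $\mathcal U_\theta[G]$ be $G$ with its entries below the diagonal multiplied by $-\theta$, and consider
$$W(t+1)=CW(t)\left\{\mathcal U_{\theta_t}\!\left[W^T(t)C^2W(t)\right]\right\}^{-1}.\tag{11}$$
For $0\le\theta\le1$, the symmetric part of $\mathcal U_\theta[G]$ is $\frac{1-\theta}2G+\frac{1+\theta}2\operatorname{diag}G$. It is positive definite, so the inverse exists. This normalizer is scale-free. For the rescaled input in Lemma 2 it equals $I-N+\theta N^T$ to first order. Lemma 2 and the equality in Theorem 2 therefore hold for (11) as well.

## 4 Global Convergence

Far from the solution, we raise $\theta_t$ slowly. The form of the schedule is taken from Nesterov's method [12], and the use of large friction in a Lyapunov argument follows [13].

Let $b=\operatorname{err}(W(0))^2<\infty$. Choose any $M\ge1+2b$, and put $K=200M^2$ and $a_*=1/(1-q^2)$. Direct calculation gives $\frac12\le a_*\sqrt{1-\rho^2}\le1$. Let $t_0$ be the least integer such that
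$$t_0\ge K,\qquad 12M\sqrt n\,\sigma^{t_0-1}\le(1-\sqrt\sigma)^2.\tag{12}$$
Define
$$a_t=\min\left\{1+\frac{\max\{t-t_0,0\}}{2K},\ a_*\right\},\qquad \theta_t=\frac{a_{t-1}-1}{a_t}.\tag{13}$$
Finally, let $t_1=t_0+\lceil2Ka_*\rceil$ and $\chi=\max\{1-1/(3Ka_*),\sqrt\sigma\}$.

**Theorem 4.** *For every $C\in\mathcal C(\rho,\sigma)$ and every $W(0)$ as above, iteration (5) with schedule (13) satisfies*
$$\operatorname{err}(W(t))^2+\|N(t)\|_F^2\le6b\,\chi^{t-t_1}\qquad(t\ge t_1).\tag{14}$$
*The columns of $W(t)$ converge to $u_1,\dots,u_n$ up to sign, and*
$$\limsup_{t\to\infty}\operatorname{err}(W(t))^{1/t}\le\max\{q,\sigma\}.$$

Thus, with $\delta=1-\rho$, the error falls by a factor $\varepsilon\le1/2$ within
$$O\!\left(\frac{M^2}{\sqrt\delta}\log\frac1\varepsilon+\frac1{1-\sigma}\log\frac{Mn}{(1-\sigma)\varepsilon}\right)$$
steps. The implied constant is absolute, and $|\lambda_1/\lambda_n|$ does not appear. For a standard Gaussian start, Cramer's rule shows that each of the at most $mn^2$ entries of the matrices $T_k$ is standard Cauchy. By a union bound, $M=1+2(mn^2)^3/\eta^2$ is then valid with probability at least $1-\eta$.

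The proof rests on an exact identity: the loss of orthogonality in $W(t)$ records the previous iterate. In this section, sums over $k$ run from $1$ to $n-1$. Let $X_k(t)$ be an orthonormal basis for the span of $W_{\le k}(t)$, and let $h(E)=\frac12\log\det(I+E^TE)$. Define
$$\psi_t=\sum_k\|T_k(W(t))\|_F^2,\qquad g_t=\psi_t-\sum_k\|T_k(Q(t))\|_F^2,$$
$$\varphi_t=\sum_k\big[h(T_k(W(t)))-h(T_k(Q(t)))\big],\qquad e_t=\sum_k\log\frac{|\lambda_1\cdots\lambda_k|}{|\det X_k^T(t)CX_k(t-1)|}.$$

By (4), each singular value of $T_k(Q(t))=T_k(CW(t))$ is at most $\rho$ times the corresponding one of $T_k(W(t))$. For $0\le y\le x$ we have $\frac{x-y}{1+x}\le\log\frac{1+x}{1+y}\le x-y$. Hence, when $\psi_t<\infty$,
$$0\le2\varphi_t\le g_t\le2(1+\psi_t)\varphi_t,\qquad g_t\ge(1-\rho^2)\psi_t.\tag{15}$$

We also use the following elementary fact. If $[Q_1\ Q_\perp]$ is orthogonal and $X$ is an orthonormal basis for the range of $Q_1+Q_\perp E$, then
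$$|\det Q_1^TX|=e^{-h(E)},\qquad \|(Q_1^TX)^{-1}\|_2^2=1+\|E\|_2^2 .$$

**Lemma 3.** *Suppose that $\psi_t<\infty$. For each $k$, split $Q(t)=[Q_1\ Q_2]$ and $N(t)$ after index $k$, and complete $Q(t)$ to an orthogonal matrix by $Q_3$. Put*
$$A_k=\theta_tN_{12}^T(I+\theta_tN_{11}^T)^{-1},\qquad B_k=(I+N_{22}^T)^{-1}N_{12}^T.\tag{16}$$

*(a) $X_k(t+1)$ spans the range of $Q_1+Q_2A_k$, and $e_{t+1}=\varphi_t+\sum_kh(A_k)$.*

*(b) If $t\ge1$ and $e_t<\infty$, then $X_k(t-1)$ spans the range of $Q_1-Q_2B_k+Q_3F_k$ for some $F_k$. Moreover,*
$$e_t=\varphi_t+\sum_kh(E_k),\qquad E_k=\begin{bmatrix}-B_k\\F_k\end{bmatrix}.$$

*Proof.* Write $CX_k(t)=Q_1R_k$. Multiplying by $U_{\le k}^T$ and taking determinants gives
$$\sum_k\log\frac{|\lambda_1\cdots\lambda_k|}{|\det R_k|}=\varphi_t .$$
The span in (a) is read off from (5). The formula for $e_{t+1}$ follows from $X_k^T(t+1)CX_k(t)=X_k^T(t+1)Q_1R_k$.

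For (b), symmetry of $C$ gives $X_k^T(t)CX_k(t-1)=R_k^TQ_1^TX_k(t-1)$. This matrix is invertible, so $X_k(t-1)$ spans the range of some $Q_1-Q_2B+Q_3F_k$. It remains to show that $B=B_k$.

By (5), $W_{>k}(t)$ has the same span as $Q_{>k}(t-1)$, which is orthogonal to $CX_k(t-1)$. By symmetry again, $X_k(t-1)$ is orthogonal to $CW_{>k}(t)$, whose span is the range of $Q_1N_{12}+Q_2(I+N_{22})$. Thus $N_{12}=B^T(I+N_{22})$, as required. ∎

**Lemma 4.** *Let $[Q_1\ Q_\perp]$ be orthogonal, where $Q_1$ has $k$ columns. Suppose that $T=T_k(Q_1)$ satisfies $1+\|T\|_F^2\le M$. There is a linear functional $\ell$ with $|\ell(E)|\le2M\|T\|_F\|E\|_F$ such that, whenever $\|E\|_F\le1/(2\sqrt M)$,*
$$\Big|\,\|T_k(Q_1+Q_\perp E)\|_F^2-\|T\|_F^2-\ell(E)\Big|\le8M^2\|E\|_F^2.$$

*Proof.* Put $\Phi(E)=U_{\le k}^T(Q_1+Q_\perp E)$ and $\Omega=(U_{>k}^T-TU_{\le k}^T)Q_\perp$. Both $\|\Omega\|_2$ and $\|\Phi(0)^{-1}\|_2$ are at most $\sqrt M$. It follows that $\|\Phi(E)^{-1}\|_2\le2\sqrt M$ and $\|\Phi(E)^{-1}-\Phi(0)^{-1}\|_2\le2M\|E\|_F$. Now
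$$T_k(Q_1+Q_\perp E)=T+\Omega E\,\Phi(E)^{-1}.$$
Take $\ell(E)=2\langle T,\Omega E\,\Phi(0)^{-1}\rangle$, with the Frobenius inner product. The remainder is
$$2\langle T,\Omega E(\Phi(E)^{-1}-\Phi(0)^{-1})\rangle+\|\Omega E\,\Phi(E)^{-1}\|_F^2,$$
and each of its two terms is at most $4M^2\|E\|_F^2$ in modulus. ∎

*Proof of Theorem 4.* Define
$$V_t=a_{t-1}\psi_t-(a_{t-1}-1)\psi_{t-1}+Ka_{t-1}^2e_t,\qquad f_t=6M\sqrt n\,b\,\sigma^{t-1}.$$
Since $a_{t_0+j}\le1+j$ and $\sigma/\chi\le\sqrt\sigma$, condition (12) gives
$$\sum_{t\ge t_0}\chi^{-(t-t_0)}a_tf_t\le b/2.\tag{17}$$
We prove by induction that, for $t\ge t_0$,
$$\psi_t\le2b,\qquad \frac K2a_{t-1}^2e_t\le V_t\le\frac{3b}2+\sum_{s=t_0}^{t-1}a_sf_s\le2b.\tag{18}$$

*The initial steps.* For $t<t_0$ we have $\theta_t=0$. Thus $\psi_{t+1}=\psi_t-g_t$ and $e_{t+1}=\varphi_t$. Lemma 3(b) gives $\varphi_t\le e_t=\varphi_{t-1}$ for $1\le t<t_0$. By (15),
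$$t_0e_{t_0}\le\sum_{t<t_0}\varphi_t\le b/2 .$$
Hence $V_{t_0}=\psi_{t_0}+Ke_{t_0}\le3b/2$, and (18) holds at $t_0$.

*Decrease of $e_t$.* Assume (18) at time $t$. Write $a=a_t$, $\theta=\theta_t$, $\nu=\|N(t)\|_F$ and $v^2=\sum_k\|E_k\|_F^2$. By (18), $e_t\le1/(100Ma_{t-1}^2)$. Also $\log(1+v^2)\le2e_t$ and $a\le(1+\frac1{400})a_{t-1}$. Therefore
$$v^2\le2.1\,e_t\le\frac1{36Ma^2}.\tag{19}$$

Every nonzero entry of $N(t)$ lies in the block $N_{12}$ for some $k$. So (16) gives $\nu\le(1+\nu)v$, and hence $\nu\le1.2v\le1/(5a)$. By (16),
$$A_k=\theta(I+N_{22}^T)B_k(I+\theta N_{11}^T)^{-1}.$$
Here $\theta\le1-1/a$ and $(1+\nu)/(1-\nu)\le1+1/(2a)$. Each singular value of $A_k$ is thus at most $1-1/(2a)$ times the corresponding one of $E_k$. Lemma 3, the logarithmic inequality above and (15) now give
$$e_{t+1}\le e_t-\frac{v^2}{4a},\qquad e_t\le\frac{g_t+v^2}2.\tag{20}$$
The same formula for $A_k$ gives
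$$\|A_k-\theta B_k\|_F\le\frac{2\nu}{1-\nu}\|B_k\|_F\le3v\|B_k\|_F.\tag{21}$$

*A recurrence for $\psi_t$.* The Frobenius norm of the sines of the principal angles is a metric on $n$-dimensional subspaces. Comparing the spans of $W(t-1)$ and $W(t+1)$ with that of $U_{\le n}$, we get
$$\|Q_3^TX_k(t-1)\|_F\le\|T_n(W(t-1))\|_F+\|T_n(W(t+1))\|_F\le2\sigma^{t-1}\sqrt b .$$
Since $F_k=Q_3^TX_k(t-1)[Q_1^TX_k(t-1)]^{-1}$, (19) implies $\|F_k\|_F\le2.1\,\sigma^{t-1}\sqrt b$.

Apply Lemma 4 with $Q_\perp=[Q_2\ Q_3]$ to $\left[\begin{smallmatrix}A_k\\0\end{smallmatrix}\right]$ and to $E_k$. Its hypotheses hold by (18) and (19). Add the two expansions with weights $1$ and $\theta$, and sum over $k$. The remainders total at most $16M^2v^2$. The linear terms are evaluated at $\left[\begin{smallmatrix}A_k-\theta B_k\\\theta F_k\end{smallmatrix}\right]$. By (21) and the Cauchy–Schwarz inequality, they total at most
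$$2M\sqrt{2b}\,\big(3v^2+2.1\sqrt{nb}\,\sigma^{t-1}\big)\le6M^2v^2+f_t .$$
Consequently,
$$\psi_{t+1}-(1+\theta)\psi_t+\theta\psi_{t-1}\le-g_t+22M^2v^2+f_t.\tag{22}$$

*Completing the induction.* Since $a\theta=a_{t-1}-1$,
$$V_{t+1}-V_t=a\big[\psi_{t+1}-(1+\theta)\psi_t+\theta\psi_{t-1}\big]+Ka^2(e_{t+1}-e_t)+K(a^2-a_{t-1}^2)e_t .$$
We have $K(a^2-a_{t-1}^2)\le a$ and $K/4=50M^2$. So (20) and (22) give
$$V_{t+1}\le V_t-\frac a2(g_t+v^2)+af_t.\tag{23}$$
This proves the upper bound on $V_{t+1}$ in (18). Since $e_{t+1}\ge0$, we also have
$$\psi_{t+1}\le(1-1/a)\psi_t+V_{t+1}/a\le2b.\tag{24}$$

For the lower bound, let $\bar v^2=\sum_k\|A_k\|_F^2\le v^2$. Lemma 3(a) gives $e_{t+1}\ge\varphi_t+\bar v^2/4$, and Lemma 4 gives
$$a\,|\psi_{t+1}-\psi_t+g_t|\le2Ma\sqrt{\psi_t}\,\bar v+8M^2a\bar v^2\le\psi_t+9M^2a^2\bar v^2.\tag{25}$$
Write $V_{t+1}=\psi_t+a(\psi_{t+1}-\psi_t)+Ka^2e_{t+1}$. Using (25) and $g_t\le2M\varphi_t$, we find
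$$V_{t+1}\ge Ka^2e_{t+1}-2Ma\varphi_t-9M^2a^2\bar v^2\ge(K-36M^2)a^2e_{t+1}.$$
This completes the proof of (18).

*The rate.* For $t\ge t_1$ we have $a=a_*$, so (15) gives $\psi_t\le4a^2g_t$. By (20) and (25),
$$V_{t+1}\le2\psi_t+9M^2a^2v^2+\frac K2a^2(g_t+v^2)\le Ka^2(g_t+v^2).$$
Together with (23), this gives $(1+\frac1{2Ka})V_{t+1}\le V_t+af_t$. Hence $V_{t+1}\le\chi(V_t+af_t)$, and (17) and (18) yield $V_t\le2b\chi^{t-t_1}$.

Since $\chi\ge1-1/(2a)$, induction in (24) gives $\psi_t\le4b\chi^{t-t_1}$. Moreover, $\|T_n(W(t))\|_F^2\le b\sigma^{2t}$ and $\nu^2\le4e_t\le8V_t/K$. Each of these is at most $b\chi^{t-t_1}$, which proves (14).

Finally, $\operatorname{err}(Q(t))\le\operatorname{err}(W(t))$ and $\|W(t+1)-Q(t)\|_F\le\|N(t)\|_F$. So the columns converge up to sign, and $H(t)\to0$ in the coordinates of Lemma 2. For $t\ge t_1$ we have $\theta_t=q^2$, and each $2\times2$ block of the derivative has characteristic polynomial
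$$\mu^2-(1+q^2)r\mu+q^2,\qquad |r|\le\rho .$$
Its discriminant is nonpositive, so both roots have modulus $q$. The derivative therefore has spectral radius at most $\max\{q,\sigma\}$. If a map is differentiable at a fixed point with spectral radius $\mu<1$, every orbit converging to that point has root convergence factor at most $\mu$ [14, §10.1]. This gives the last claim. ∎

## 5 Numerical Examples

Both examples evaluate the formulas above. They are not floating-point simulations.

First let $C=\operatorname{diag}(5,4)$ and $n=2$. Every triangular normalizer multiplies the error by exactly $4/5$ per step. With $\theta=1/4$, the linearization of (5) or (11) is
$$J=\begin{bmatrix}0&-4/5\\5/16&1\end{bmatrix},$$
which has the double eigenvalue $1/2$.

Next let $\sigma=1/2$. The table lists the least $t$ for which $\Gamma_t\le10^{-8}$. The counts hold for all $m>n\ge2$, and no sequence of scale-free normalizers improves the last column.

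| $\rho$ | Triangular normalizers, including [1] | (5) or (11) with the weights of Theorem 2 |
|---|---|---|
| 0.9 | 175 | 41 |
| 0.99 | 1833 | 135 |
| 0.999 | 18412 | 428 |

## 6 Discussions

Within the scale-free class, the local cost of removing the rotation ambiguity can be reduced from order $1/\delta$ to order $1/\sqrt\delta$, and no further. Lemma 3 explains why no second block is needed: the trailing columns of $W(t)$ retain information about the leading columns of $W(t-1)$. Orthogonalization erases this information, in agreement with Theorem 3(b).

The lower bounds concern iterations of the form (1). Methods that store earlier blocks [7] can also improve the dependence on $\sigma$. Solving an $n\times n$ eigenproblem at each step [10] removes the dependence on $\rho$, but such a step is not scale-free and its sensitivity grows as the gap closes. For example, returning the left singular vectors of $CW(t)$ gives $|\beta|=r^2/(1-r^2)$, which is of order $1/\delta$.

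Theorem 4 is proved for (5) with a conservative schedule, and we do not claim that its factor $M^2$ is necessary. For (11), and for the Chebyshev weights of Theorem 2, only the local results are established.
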